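# Relaxing the obligation to serve in Bertrand insurance markets with Value at Risk constraints: a lower bound on the premium ceiling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bertrand insurance market of Varga and Ágoston, insurers must accept every applicant and satisfy a Value at Risk constraint. Equilibrium premiums can then reach a ceiling $P_U$ that does not fall as insurers are added. We ask how far this ceiling can be lowered by letting insurers refuse applicants.

We study $I$ identical insurers with fixed capital in a large market, with a fine finite set of premiums and mixed strategies. No acceptance rule that is common to all insurers and monotone in the number of applicants can asymptotically guarantee a lower loading than that of $\min\{P_U,P_L(I-1)\}$. Here $P_L(I-1)$ is the premium at which $I-1$ insurers can just share the market. If each insurer's capital is at least $1/(1+\sqrt{I-1})$ times the risk margin of the whole market, the bound is attained by obliging each insurer to serve a share $1/(I-1)$. If capital is strictly above this threshold and the bound exceeds the net premium, any fixed smaller share multiplies the total loading by $I/(I-1)$ in every equilibrium. In a duopoly of this kind the full obligation is therefore asymptotically optimal, and any fixed smaller share doubles the worst loading.

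## 1 Introduction

Solvency II requires an insurer to cover its one-year losses with probability 99.5%. In some lines of business the insurer must also accept everybody who applies at its quoted premium. Varga and Ágoston (2024a) show that the two requirements together weaken price competition: an insurer that undercuts its rivals attracts more customers than its capital supports, and is penalized. In their main case, every premium in an interval $[\max(qK,P_L(I)),P_U]$ is an equilibrium, where $qK$ is the net premium. The lower endpoint falls with the number $I$ of insurers, but the ceiling $P_U$ does not.

The natural remedy is to let an insurer close its books, since undercutting is then safe. The objective of this paper is to find how much can be gained in this way. The obstacle is that refused customers can be charged a high premium by another insurer.

Both extreme regimes have been studied. With an obligation to serve, Dastidar (1995) obtains an interval of equilibria under convex costs, and Polborn (1998) and Wambach (1999) obtain positive profits for risk averse firms. Varga and Ágoston (2024b) treat the Value at Risk model with equal capital. Dutang et al. (2013) study solvency constraints when market shares vary smoothly with premiums. Free refusal with fixed capacities is the Bertrand–Edgeworth game (Beckmann, 1965; Osborne and Pitchik, 1986; Vives, 1986; De Francesco and Salvadori, 2023). Its outcome is sensitive to the rationing rule (Davidson and Deneckere, 1986).

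The closest work on intermediate regimes is by Dixon (1990, 1992), who supports the competitive price as an equilibrium through costs of turning customers away or through quantity commitments. It is also well known that competition depends on whether all firms but one can cover demand; see, for example, Fabra et al. (2006). We borrow this idea and Edgeworth's deviation to the residual demand. We know of no earlier bound that holds over a whole class of acceptance rules.

Our contribution concerns large markets with fixed capital and a fine finite premium set. Measure capital $c$ per insurer in units of the risk margin of the whole market, and loadings in units of that margin per customer. The loading of $P_U$ then tends to $1-c$. Put $c_I=1/(1+\sqrt{I-1})$ and
$$
t^*=\min\{\,1-c,\ \sqrt{I-1}-(I-1)c\,\}.
$$
The second term is the limiting loading of $P_L(I-1)$. For identical insurers, and for every way of selecting the refused customers, we prove the following.

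- If $t^*>0$, every common, monotone acceptance rule has an equilibrium in which all quotes are at least $t^*-o(1)$ with probability tending to one (Proposition 3).
- If $c\ge c_I$, a quota of $1/(I-1)$ of the market keeps the loading below $\max(t^*,0)+o(1)$ in every equilibrium (Proposition 4).
- If $c>c_I$ and $t^*>0$, every fixed smaller quota yields total loading $\frac{I}{I-1}t^*+o(1)$ in every equilibrium (Proposition 7).

The paper is organized as follows. Section 2 gives the model and two preliminary results. Section 3 proves the three statements, and shows that with unequal capital the damage from relaxing the obligation has no bounded factor. Section 4 treats a duopoly of finite size with continuous premiums. Section 5 concludes.

## 2 Model

The risks, the demand and the solvency constraint are those of Varga and Ágoston (2024a). There are $I\ge2$ insurers, each with capital $C>0$. Customers independently lose $K$ with probability $q$. Demand at premium $P\ge qK$ is $\alpha^2/P^2$, so there are $N=\alpha^2/(qK)^2$ potential customers, whom we treat as a continuum.

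Let $\phi$ be the 99.5% standard normal quantile and $\sigma=\phi\sqrt{q(1-q)}K$. Under the normal approximation, an insurer with $n$ policies is solvent if
$$
C+n(P-qK)\ge\sigma\sqrt n .
$$

We change units by writing
$$
C=c\,\sigma\sqrt N,\qquad P=qK+\frac{t\sigma}{\sqrt N},\qquad n=xN,\qquad \lambda=\frac{\alpha}{\sigma}=\frac1\phi\sqrt{\frac{Nq}{1-q}} .
$$
We call $t$ the *loading* and $x$ the *book*. The parameter $\lambda$ measures market size. The share of customers willing to pay $t$ is
$$
d(t)=(1+t/\lambda)^{-2},\qquad\text{with } d(0)=1,\quad -2/\lambda\le d'<0 .
$$

In units of $\sigma\sqrt N$, the technical result (premiums minus expected claims) is $tx$. It never exceeds $\max_t t\,d(t)=\lambda/4$. The payoff is the technical result less any penalty, since interest on capital is sunk. As in the original model, the penalty $a$ for insolvency outweighs any technical result: $a>\lambda/4$.

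A book $x>0$ is solvent at $t$ exactly when
$$
t\ge m(x):=\frac{\sqrt x-c}{x}.
$$
The empty book is always solvent. The function $m$ increases on $(0,4c^2]$ to its maximum $1/(4c)$, and then decreases.

For $0\le t<1/(4c)$, let the *capacity* $k(t)$ be the solution of $m(k)=t$ in $[c^2,4c^2)$. It is continuous and strictly increasing, and
$$
t\,k(t)=\sqrt{k(t)}-c. \tag{1}
$$
For $t\ge1/(4c)$ put $k(t)=\infty$. Every book up to $k(t)$ is solvent. Since $m$ is unimodal,
$$
\text{if } t<m(1)=1-c,\ \text{ the solvent books in } [0,1] \text{ are exactly } [0,k(t)]. \tag{2}
$$

The loadings of $P_U$ and $P_L(I)$ solve $t=m(d(t))$ and $t=m(d(t)/I)$, respectively. As $\lambda\to\infty$ they tend to $m(1)=1-c$ and $m(1/I)=\sqrt I-Ic$, when these are positive. With $h=1/(I-1)$ we thus have $t^*=\min\{m(1),m(h)\}$. Direct calculation gives
$$
c\ge c_I\quad\Longrightarrow\quad h\le4c^2\ \text{ and }\ t^*=m(h). \tag{3}
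$$
If $c>c_I$, then $h<4c^2$, and for $I\ge3$ also $m(h)<m(1)$. If $c\le c_I$, then $t^*=1-c$. Since $c_I\le1/2$, the range $c\ge c_I$ asymptotically covers the main case of Varga and Ágoston, in which demand meets the increasing part of $m$.

**Acceptance rules.** An *acceptance rule* is a function $\omega(t,y)\in[0,y]$ that is nondecreasing in $y$ and the same for all insurers. An insurer that quotes $t$ and has $y$ applicants must accept at least $\omega(t,y)$ of them. The rule may depend on $t$ and on all parameters of the market in any way. The *quota* $\beta$ is the rule $\omega(t,y)=\min(y,\beta)$. Quota $1$ is the full obligation of the original model, and quota $0$ is free refusal.

If some book in $[\omega(t,y),y]$ is solvent, the insurer writes the largest such book, which is its optimal choice. Otherwise it writes $\omega(t,y)$ and pays $a$. An insurer in breach thus takes no voluntary business.

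**The game.** Insurers quote simultaneously, and the quotes are processed in increasing order. At quote $t$, all uninsured customers willing to pay $t$ apply, and they are divided equally among the insurers quoting $t$.

A *rationing rule* determines which applicants are accepted. It is arbitrary, except that its choice at $t$ depends only on the quotes up to $t$, and not on the insurers' names. Efficient and proportional rationing are examples.

Until Section 4, quotes lie in $G=\{0,\delta,\dots,L\delta\}$, so a mixed equilibrium always exists. We write $F_i(t)$ for the probability that insurer $i$ quotes at most $t$, and $\pi_i$ for its expected payoff. A quote is *in use* if it has positive probability.

In the *large-market limit*, $I$ and $c$ are fixed while $\lambda\to\infty$, $\delta\to0$ and $L\delta\to\infty$, at any speeds. All limits are uniform over equilibria and rationing rules.

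The *ceiling* of an acceptance rule is the least $t\in G$ such that, in every equilibrium and with probability one, every customer willing to pay $t$ is insured at a loading of at most $t$. It is infinite if there is no such $t$.

The first preliminary result values the refused customers.

**Proposition 1.** *Fix $0<\tau<1/(4c)$ and $0<\bar x<h$, and put*
$$
M=\max\{\,t\,(d(t)-(I-1)\bar x):\ t\in G,\ t\ge1/(4c)\,\}.
$$
*Then $M<a$, and $M\to\infty$ in the large-market limit. Suppose that each rival of insurer $i$ writes at most $\bar x$ whenever it quotes at most $\tau$. Then $i$ has a quote above $\tau$ that is never penalized and earns at least $M\prod_{j\ne i}F_j(\tau)$.*

*Proof.* Clearly $M\le\lambda/4<a$. For any fixed $t\ge1/(4c)$, the maximized expression at the next grid point tends to $t(1-(I-1)\bar x)$. Since $t$ is arbitrary and $(I-1)\bar x<1$, we get $M\to\infty$.

At the maximizing quote $t$ every book is solvent. When all rivals quote at most $\tau$, this quote attracts at least $d(t)-(I-1)\bar x$ applicants. ∎

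The second result is an undercutting argument that allows for refusals.

**Proposition 2.** *Let $z>0$, and let $\theta\in G$ satisfy $\theta\ge I\delta$ and $k(\theta)\ge z$. Consider an equilibrium under a quota $\beta\le z$ such that:*

1. *all quotes in use are at least some $t_1\le\theta$ with $d(t_1)\le(I-1)z$;*
2. *with probability one, every insurer that refuses a positive mass of applicants writes at least $z$.*

*Then, with probability one, every customer willing to pay $\theta$ is insured at a loading of at most $\theta$.*

*Proof.* A quote of at least $\theta$ is never penalized, and with $y$ applicants it writes at least $\min(y,z)$.

For a profile of quotes in use and $t\in G$, let $R_t$ be the mass of customers willing to pay $t$ who remain uninsured after all quotes up to $t$ are processed. Suppose the claim fails. Let $t\ge\theta$ be the largest grid point at which $R_t>0$ has positive probability.

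Consider a profile with $R_t>0$, and let $j$ insurers quote above $t$. Each of the other $I-j$ insurers has refused applicants, and so has written at least $z$. By condition 1,
$$
0<R_t\le(I-1)z-(I-j)z=(j-1)z. \tag{4}
$$
In particular $j\ge2$, so $b=t+\delta$ belongs to $G$.

If $n$ insurers quote $t$, there are at least $nz+R_t$ applicants at $t$. This mass does not change if one of the $j$ dearer insurers switches to $t$. That insurer would therefore write at least $\min(R_t,z)>0$.

By the maximality of $t$, nothing is ever sold above $b$. A quote in use above $b$ thus earns zero, whereas we have just seen that each of the $j$ insurers earns a positive amount by quoting $t$. Hence, in every profile with $R_t>0$, all $j$ of them quote $b$. Each writes at most $R_t/j$, while (4) gives
$$
\min(R_t,z)\ge\frac{R_t}{j-1}\ge\frac{I}{I-1}\cdot\frac{R_t}{j}.
$$
In profiles with $R_t=0$, the quote $b$ sells nothing.

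So one of these insurers, by moving from $b$ to $t$, obtains expected sales that are positive and at least $I/(I-1)$ times its former sales. Since $t/b\ge I/(I+1)>(I-1)/I$, the move is profitable. This is a contradiction. ∎

## 3 Short term equilibrium with acceptance rules

### 3.1 Arbitrary acceptance rules

At a loading below $t^*$, no $I-1$ insurers can solvently cover the market. A rule must then either force a lone cheapest insurer into breach or let customers be left over. Either choice discourages low quotes.

**Proposition 3.** *Let $0<c<1/\sqrt{I-1}$, so that $t^*>0$, and fix $0<\tau<t^*$. Sufficiently far along the large-market limit, every acceptance rule has a symmetric equilibrium in which each insurer quotes at most $\tau$ with probability at most $\varepsilon$. Here $\varepsilon\to0$, and neither $\varepsilon$ nor the required market size depends on the rule.*

*Proof.* Since $m(h)>\tau$, we can choose $\bar x<h$ with $m(\bar x)>\tau$. Since also $m(1)>\tau$, no book in $[\bar x,1]$ is solvent at any $t\le\tau$. Take $M$ from Proposition 1 and put
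$$
\varepsilon=(\tau/M)^{1/(I-1)}.
$$
Then $\varepsilon\to0$, and we assume $\varepsilon<1/2$.

Delete from $G$ every $t\le\tau$ with $\omega(t,d(t))>\bar x$. At a remaining quote $t\le\tau$ an insurer has at most $d(t)$ applicants, so by monotonicity its obligation is at most $\bar x$. It writes either a solvent book or its obligation, and hence at most $\bar x$.

The reduced game is finite and symmetric. Every such game has a symmetric mixed equilibrium (Nash, 1951). Let $\pi$ be the payoff in this equilibrium, and let $p$ be the probability of quoting at most $\tau$.

The quote given by Proposition 1 has not been deleted, so $\pi\ge Mp^{I-1}\ge0$. If $p>0$, some quote $t\le\tau$ is optimal, and therefore $\pi\le\tau$. In either case $p\le\varepsilon$.

It remains to check the deleted quotes. With probability at least $(1-\varepsilon)^{I-1}$, all rivals quote above $\tau$. An insurer using a deleted quote $t$ then has $d(t)$ applicants, must write more than $\bar x$, and is penalized. Since $a>M$, its expected payoff is at most
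$$
\tau-a(1-\varepsilon)^{I-1}<\tau-\tau\Big(\frac{1-\varepsilon}{\varepsilon}\Big)^{I-1}<0\le\pi .
$$
The equilibrium of the reduced game is thus an equilibrium of the whole game. ∎

In this equilibrium nobody offers a loading of at most $\tau$, with probability at least $1-I\varepsilon$. So the ceiling of every rule is at least $t^*-o(1)$. For $c\le c_I$ this says that no rule asymptotically brings the ceiling below the loading of $P_U$.

### 3.2 The quota $1/(I-1)$

The next result holds for every market size.

**Proposition 4.** *Let $c\ge c_I$, and let $\theta$ be the least grid point with $\theta\ge\max\{m(h),I\delta\}$, assuming that $G$ contains one. The ceiling of the quota $h=1/(I-1)$ is at most $\theta$.*

*Proof.* Apply Proposition 2 with $z=\beta=h$ and $t_1=0$. By (3), $m$ is increasing on $(0,h]$, so $k(\theta)\ge h$. Condition 1 holds because $d(0)=1=(I-1)h$. Condition 2 holds because an insurer may refuse applicants only after filling its quota. ∎

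In the original units, the loading $m(h)$ corresponds to the premium
$$
qK-\frac{(I-1)C}{N}+\sigma\sqrt{\frac{I-1}{N}} .
$$
Propositions 3 and 4 together determine the best ceiling.

**Corollary 5.** *Let $c\ge c_I$. In the large-market limit, the least ceiling over all acceptance rules tends to*
$$
\max\{0,\ \sqrt{I-1}-(I-1)c\},
$$
*and the quota $1/(I-1)$ attains this limit.*

The best ceiling for $I$ insurers is thus asymptotically the *lower* endpoint of the Varga–Ágoston interval for $I-1$ insurers. To set the quota, the regulator needs to know only $I$ and $N$. If $c\ge1/2$ and $I\ge5$, the limiting ceiling is zero. Under the full obligation, the upper endpoint stays at $1-c$ for every $I$ when $c<1$.

**Remark 6.** Let $I\ge3$ and $c>c_I$. For large $\lambda$, every common quote $t\in G\cap[m(1/I),m(h)]$ is a pure equilibrium under the quota $h$, and nobody is penalized in it. Indeed, the book $d(t)/I$ is solvent. An insurer that raises its quote sells nothing, because its rivals must cover the market. An insurer that lowers its quote must write at least $h$, and is penalized by (2).

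### 3.3 Smaller quotas

One might expect the outcome to change little if the quota is lowered slightly below $h$. In a large market it jumps.

**Proposition 7.** *Let $c_I<c<1/\sqrt{I-1}$, and fix a quota $0\le\beta<h$. In the large-market limit, in every equilibrium, nobody is penalized and each insurer's expected technical result tends to*
$$
h\,t^*=\frac1{\sqrt{I-1}}-c .
$$
*The expected total loading paid by customers therefore tends to $\frac{I}{I-1}t^*$.*

*Proof.* By (3), $k(t^*)=h$ and $k$ is continuous at $t^*$. By (2), an insurer quoting $t<t^*$ writes at most $\max\{k(t),\beta\}$. All statements below are for sufficiently large markets.

*Lower bound.* Fix $0<\tau<t^*$ with $\bar x:=k(\tau)>\beta$, and note that $\bar x<h$. By Proposition 1, either $\pi_i\ge t^*$, or some rival $j$ has
$$
F_j(\tau)\le(t^*/M)^{1/(I-1)}\to0 .
$$

In the second case, let $i$ quote the largest grid point $\tau'\le\tau$. Since $k(\tau')>\beta$, it is never penalized. When $j$ quotes above $\tau$, insurer $i$ has $\ell$ cheaper rivals and $n$ tied rivals, with $\ell+n\le I-2$. As $d(\tau)\ge(I-1)\bar x$, the mass of its applicants is at least
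$$
\frac{d(\tau)-\ell\bar x}{n+1}\ge\bar x ,
$$
so it writes $k(\tau')$.

In both cases $\pi_i\ge\tau k(\tau)-o(1)$. Letting $\tau\uparrow t^*$ gives $\pi_i\ge ht^*-o(1)$.

A quote $t<t^*$ earns at most $ht$. Hence every quote in use is at least $t^*-o(1)$. At such quotes capacity exceeds $\beta$, so nobody is penalized.

*Upper bound.* Let $\theta$ be the least grid point with $(I-1)k(\theta)\ge d(\theta)$. Put $\theta^-=\theta-\delta$ and $k^-=k(\theta^-)$. Then $\theta\to t^*$, $\theta^-<t^*$ and $k^-\to h>\beta$.

Suppose that some insurer $i$ always quotes above $\theta$. Any rival of $i$ earns at most $\theta^-k^-$ from a quote below $\theta$. If it quotes $\theta$ instead, it is never penalized, and it has $\ell$ cheaper and $n$ tied rivals with $\ell+n\le I-2$. By the choice of $\theta$,
$$
d(\theta)\ge d(\theta^-)-2\delta/\lambda>(I-1)k^--2\delta/\lambda .
$$
It therefore has at least $(d(\theta)-\ell k^-)/(n+1)\ge k^--2\delta/\lambda$ applicants, and earns at least
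$$
\theta\,(k^--2\delta/\lambda)=\theta^-k^-+\delta\,(k^--2\theta/\lambda)>\theta^-k^- .
$$
So all quotes in use are at least $\theta$.

Now Proposition 2 applies with $t_1=\theta$ and $z=d(\theta)/(I-1)>\beta$. Condition 2 holds because an insurer quoting at least $\theta$ refuses applicants only after writing at least $k(\theta)\ge z$. Thus nothing is sold above $\theta$, and $\pi_i=0$. This contradicts the lower bound.

Every insurer therefore uses some quote of at most $\theta$. At that quote it writes at most $h+o(1)$. For $I=2$ this is trivial, and for $I\ge3$ it follows from (2), since $\theta<m(1)$. Hence $\pi_i\le ht^*+o(1)$. ∎

With fixed capacities, equilibrium profits depend on the rationing rule. Here the limit does not. Capacity responds to premium changes of order $N^{-1/2}$, while any fixed share of refused customers is worth much more than a loading of that order. Insurers therefore raise their quotes until $I-1$ of them can almost cover the market, and then each of the $I$ earns the value of a full book.

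**Corollary 8.** *Let $I=2$ and $1/2<c<1$. In the large-market limit, the full obligation has ceiling $1-c$, and no acceptance rule does better. Under any fixed quota $\beta<1$, the expected total loading tends to $2(1-c)$ in every equilibrium.*

The table gives the limiting loadings for $c=0.55$.

| $I$ | Varga–Ágoston interval | Best ceiling | Total loading under any smaller quota |
|---|---|---|---|
| 2 | $[0.314,\ 0.450]$ | 0.450 | 0.900 |
| 3 | $[0.082,\ 0.450]$ | 0.314 | 0.471 |
| 4 | $[0,\ 0.450]$ | 0.082 | 0.109 |

### 3.4 Asymmetric capital level

Now let two insurers, $S$ and $H$, have capitals $c_S\le c_H$ and capacities $k_S\le k_H$. In the range considered below, the larger capital bounds the premium under the full obligation. Under a smaller quota, only the smaller capital matters.

**Proposition 9.** *Let $1/\sqrt2\le c_S<1$ and $c_H\ge c_S$.*

*(a) Under the full obligation, in every equilibrium the lower quote is always less than $\max\{1-c_H,2\delta\}+\delta$.*

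*(b) Under a fixed quota $\beta<1$, each insurer's expected technical result tends to $1-c_S$ in the large-market limit, in every equilibrium.*

*Proof.* Since $c_S\ge1/\sqrt2$, both insurers can solvently write any book up to $1/2$ at any quote.

(a) Let $b$ be the smaller of the two insurers' highest quotes in use, and suppose that $b-\delta\ge\max\{1-c_H,2\delta\}$. A quote in use above $b$ earns zero.

Insurer $H$ is never penalized at $b-\delta$ and earns a positive amount there, so its highest quote is $b$. Insurer $S$ then gets at most half of the market at $b$ and earns a positive amount there, so its highest quote is also $b$.

Let $p>0$ be the probability that $S$ quotes $b$. Then $H$ earns $p\,b\,d(b)/2$ at $b$, and at least $p\,(b-\delta)\,d(b)$ at $b-\delta$. The latter is larger, which is a contradiction.

(b) Put $u=1-c_S$. Fix $0<\tau<u$ with $\bar x:=k_S(\tau)>\beta$, and let $\tau'$ be the largest grid point not above $\tau$. Apply Proposition 1 to $H$, with $M$ computed for $c_S$. Either $\pi_H\ge1$ or $F_S(\tau)\le1/M$. In the second case $H$ earns at least $\tau'k_S(\tau')(1-1/M)$ at $\tau'$. Letting $\tau\uparrow u$ gives $\pi_H\ge u-o(1)$.

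Hence $H$ never quotes below $u-o(1)$. So $S$ earns $\tau'k_S(\tau')$ at $\tau'$, and $\pi_S\ge u-o(1)$ as well. All quotes in use are at least $u-o(1)$, so nobody is penalized.

For the upper bound, fix $\eta>0$ and suppose that one insurer always quotes above $u+2\eta$. The other earns more than $u$ at a grid point in $[u+\eta,u+2\eta]$, so all quotes in use exceed $u$. At quotes of at least $u$, both insurers accept everybody. The proof of (a), with $u$ in place of $1-c_H$, then shows that the lower quote is always less than $u+\delta$. The first insurer never sells, which contradicts the lower bound.

Thus each insurer uses a quote of at most $u+2\eta$, and earns at most this amount. ∎

For $c_H\ge1$, the full obligation gives the net premium in the limit, while every fixed smaller quota gives total loading $2(1-c_S)>0$. The ratio between the two is unbounded.

## 4 Continuous premiums in a finite duopoly

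The effect in Corollary 8 is not caused by the finite premium set, and it appears at moderate market sizes. In this section $I=2$, the capitals are equal with $1/2\le c<1$, and $\lambda\ge1$. Any $t\ge0$ may be quoted. Rationing is proportional, meaning that all applicants have the same chance of acceptance.

Put $T(t)=t\,d(t)$, which increases up to $t=\lambda$ and then decreases. Let $s(t)=\min\{1,k(t)/d(t)\}$. Under free refusal, an insurer quoting $t$ against a cheaper quote $t'$ has $(1-s(t'))\,d(t)$ applicants.

Let $u$ be the loading of $P_U$. It solves $k(u)=d(u)$, and $0<u<1-c\le1/2$. The largest total technical result on the Varga–Ágoston interval is $T(u)$.

**Proposition 10.** *Under free refusal, in every equilibrium each insurer earns at least*
$$
\frac{T(u)}{\big(1+\sqrt{8/(3\lambda)}\,\big)^2}.
$$
*In particular, if $\lambda\ge16$, the expected total technical result exceeds $T(u)$.*

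*Proof.* Let $\pi$ be an insurer's payoff and $F$ its rival's distribution function. For $0<t<u$, the quotes $t$ and $\lambda$ give
$$
\pi\ge t\,k(t)\,(1-F(t)),\qquad \pi\ge\frac\lambda4\,(1-s(t))\,F(t).
$$
Hence $\pi>0$, and
$$
\frac1\pi\le\frac1{t\,k(t)}+\frac4{\lambda(1-s(t))}. \tag{5}
$$

For $0<\xi<1$, choose $t\in(0,u)$ with $t\,k(t)=(1-\xi)T(u)$. Put $v=\sqrt{d(u)}\le1$, so that $T(u)=uv^2$. By (1),
$$
\sqrt{k(t)}=v-\xi T(u)=v(1-\xi uv).
$$
Since $d(t)\ge v^2$ and $u<1/2$,
$$
1-s(t)\ge1-(1-\xi uv)^2\ge\tfrac32\,\xi uv .
$$
Now (5) gives
$$
\frac{T(u)}{\pi}\le\frac1{1-\xi}+\frac{8}{3\lambda\xi}.
$$
The minimum of the right side over $\xi$ is $(1+\sqrt{8/(3\lambda)})^2$, which is less than $2$ for $\lambda\ge16$. ∎

The condition $\lambda\ge16$ holds once 1,700 claims a year are expected among the potential customers. For $N=10^6$ and $q=0.1$, the total is more than $1.5\,T(u)$ in every equilibrium.

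**Proposition 11.** *Under free refusal there is a symmetric equilibrium without atoms in which the expected fraction of applicants refused by the cheaper insurer is less than $4/\lambda$. For fixed $c$ and $\beta<1$, it is also an equilibrium under the quota $\beta$ when $\lambda$ is large enough.*

*Proof.* See Appendix A, which gives the equilibrium explicitly. ∎

In this equilibrium refusals become arbitrarily rare as the market grows. Their possibility is still enough to double the loading.

## 5 Conclusion

We have bounded what can be gained by relaxing the obligation to serve in a large market of identical insurers with fixed capital. No common, monotone acceptance rule asymptotically guarantees a loading below that of $\min\{P_U,P_L(I-1)\}$. For $c\ge c_I$, the quota $1/(I-1)$ attains the bound. For $c_I<c<1/\sqrt{I-1}$, it is strictly better than any fixed smaller quota, by the factor $I/(I-1)$.

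The results have limits. For $c<c_I$ we prove only the lower bound. It equals the limiting loading of $P_U$, but we do not prove a matching ceiling for mixed equilibria on a finite premium set. The estimate of $\varepsilon$ in Proposition 3 decays slowly when $I$ is large. Our rules do not include direct price controls, obligations that differ between insurers, or obligations that depend on the rivals' quotes. Whether the last two can beat the bound is left open.

## Appendix A

We prove Proposition 11. The differential equation method for proportional rationing goes back to Beckmann (1965).

Let $t_L=\inf\{t\ge0:s(t)>1/2\}$, so that $t_L<u$. For $t_L<t\le\lambda$ put
$$
w(t)=\sqrt{2s(t)-1},\qquad J(t)=\int_t^\lambda\frac{T'(r)}{T(r)^2\,w(r)}\,dr,\qquad \Psi(t)=\frac{T(t)\,s(t)\,J(t)}{w(t)} .
$$
Since $s=w=1$ on $[u,\lambda]$, we have $\Psi(u)=1-T(u)/T(\lambda)<1$. As $t\downarrow t_L$ there are two cases.

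- If $s(t_L)=1/2$, then $w\to0$. Also $TJ\ge1-T(u)/T(\lambda)>0$ on $(t_L,u]$, because $w\le1$. So $\Psi\to\infty$.
- Otherwise $t_L=0$ and $s(0)=c^2>1/2$. L'Hôpital's rule gives $TJ\to1/w(0)$, so $\Psi\to c^2/(2c^2-1)>1$.

By continuity, $\Psi(t_0)=1$ for some $t_0\in(t_L,u)$. Put $\pi=T(t_0)s(t_0)=t_0k(t_0)$, and define
$$
F(t)=1-\frac{\pi J(t)}{w(t)},\qquad t_0\le t\le\lambda .
$$
This function increases continuously from $0$ to $1$, so it is a distribution function without atoms.

On its support $s>1/2$, so the dearer insurer can accept all its applicants. Against $F$, a quote $t\in[t_0,\lambda]$ therefore earns $T(t)B(t)$, where
$$
B(t)=(1-F(t))\,s(t)+\int_{t_0}^t(1-s)\,dF .
$$
The function $B$ is continuous. Except at $t=u$,
$$
B'=(1-F)s'-(2s-1)F'=w\,\big((1-F)w\big)'=-\pi T'/T^2 .
$$
Since $B(t_0)=\pi/T(t_0)$, we get $TB=\pi$ on $[t_0,\lambda]$. A quote $t<t_0$ earns $t\,k(t)<\pi$, and a quote $t>\lambda$ earns $T(t)B(\lambda)<\pi$. So $(F,F)$ is an equilibrium.

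The expected fraction refused by the cheaper insurer is at most
$$
2\int(1-s)\,dF=2B(\lambda)=8\pi/\lambda<4/\lambda ,
$$
because $\pi\le t_0<1/2$.

Finally, $T(u)\to1-c$ as $\lambda\to\infty$. By (1) and Proposition 10, $\sqrt{k(t_0)}=c+\pi\ge1-o(1)$. Thus $k(t_0)\ge\beta$ for large $\lambda$. The quota $\beta$ then changes nothing at quotes $t\ge t_0$, and a quote $t<t_0$ earns at most $t\max\{k(t),\beta\}<\pi$. ∎
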